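\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Val}{\operatorname{Val}}
\DeclareMathOperator*{\osc}{osc}

\title{Zero-sum continuous-time Markov games\\ with stopping and explosion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study finite-horizon zero-sum games of control and stopping for a Markov chain with countably many states. The transition rates may grow arbitrarily fast with the state. Thus the chain may explode, and then a prescribed amount is paid. We prove that the game has a value for compact control sets, bounded payoffs and ordered continuous stopping payoffs, under the Isaacs condition. The Bellman system may have many bounded solutions, and the value is the only one that satisfies two conditions at infinity. Each player has a strategy with one bit of memory that is $\varepsilon$-optimal at all initial positions. An example with one-side stopping shows that this bit cannot be removed. Feedback strategies do suffice in several cases, in particular for nonexplosive chains. If nothing is paid at explosion, the existence and characterization of the value and the one-bit strategies extend to unbounded payoffs under a single drift inequality.

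\smallskip\noindent
\textbf{MSC:} 91A05, 91A15, 91A25, 60G40, 60J27.
\end{abstract}

\section{Introduction}

Games in which two opponents control the rates of a Markov chain go back to Zachrisson~\cite{Zach}, and games in which they choose stopping times go back to Dynkin~\cite{Dynkin}. Discounted games that combine the two kinds of decisions were studied in~\cite{GR} in discrete time and in~\cite{PS,GZdisc} in continuous time. Finite-horizon games with unbounded rates and without stopping are treated in~\cite{GZhang}.

Averboukh~\cite{Av} considered a finite-horizon game with finitely many states, in which only the minimizer can stop and the stopping payoff is Lipschitz in time. He proved that its value is the unique solution of a system of ODEs with unilateral constraints, the Zachrisson equation, and that this solution yields optimal feedback strategies. The strongest extension known to us is due to Guo and Zheng~\cite{GZ}. They obtain a value and a saddle point for countably many states and unbounded rates. They keep the Lipschitz condition and require two Lyapunov functions. The first dominates the rates and the payoffs, and the second dominates the product of the first one and the rates. These assumptions exclude explosion and justify Dynkin's formula.

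Here we remove all restrictions on the growth of the rates. The state space $\cS$ is at most countable and the horizon is $T$. In state $i$ the first player (the minimizer) chooses $u\in U_i$, and the second player (the maximizer) chooses $v\in V_i$. The rates satisfy
\[
Q_{i,j}(t,u,v)\ge 0\quad (j\ne i),\qquad
q_i(t,u,v)\triangleq-Q_{i,i}(t,u,v)=\sum_{j\neq i}Q_{i,j}(t,u,v)<\infty .
\]
The first player pays a running cost $h$ and a final amount. This amount is $g^+$ if the first player stops, $g^-$ if the second player stops, $f$ if the horizon is reached, and $b$ if the chain explodes. One-side stopping is a special case.

In this generality both conclusions of~\cite{Av} have to be modified. First, the Zachrisson equation can have many bounded solutions. We add two conditions at infinity, and prove that exactly one solution satisfies them and that this solution is the value. Second, the upper and lower values in feedback strategies can differ. We show that one bit of memory always closes the gap: each player can come within $\varepsilon$ of the value by switching between two feedback strategies at jump times. For bounded payoffs no Lyapunov function is used. For unbounded payoffs one function suffices, and it need not dominate the rates. The existence of a value and a saddle point under the assumptions of~\cite{Av} or~\cite{GZ} follows as a special case.

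Several ideas come from discrete time. Explosion plays the part of infinite play in Everett's recursive games~\cite{Ev}. The nested fixed point in Section~\ref{sect:existence} follows the method of iterated leavable games of Maitra and Sudderth~\cite{MS}. The closest results on memory are those of Kiefer, Mayr, Shirmohammadi and Totzke. They proved that one bit suffices for the maximizer in countable games with finite action sets, for reachability~\cite{KReach} and for the B\"uchi objective combined with transience~\cite{KBuchi}. From their work we take the idea of letting a bit track a sequence of nested finite sets, and that of weighting errors by expected numbers of visits~\cite{KTrans}. Our counterexample contains the Big Match on the natural numbers of Nowak and Raghavan~\cite{NR}. The additional work there is to defeat time-dependent strategies at one fixed initial position. The change of measure in Section~\ref{sect:unbounded} was used for decision processes in~\cite{GPZ}.

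Section~\ref{sect:prelim} defines the game and Section~\ref{sect:main} states the results. Section~\ref{sect:jump} solves the game up to the first jump. In Section~\ref{sect:verification} we construct the one-bit strategies, and in Section~\ref{sect:existence} we prove existence and uniqueness of the required solution. Section~\ref{sect:feedback} deals with feedback strategies, and Section~\ref{sect:unbounded} with unbounded payoffs.

\section{Preliminaries}\label{sect:prelim}

Let $\cB$ be the set of bounded Borel functions on $[0,T]\times\cS$, ordered pointwise. A play starts at $(T_0,Y_0)=(t_0,i_0)$. We write $T_k$ for the time of the $k$-th jump, $Y_k$ for the state after it, and $\omega_k=(T_0,Y_0,\dots,T_k,Y_k)$ for the history. Stage $k$ is the sojourn that starts at $T_k$.

\begin{definition}
A \emph{strategy} (with memory) of the first player is a sequence $\alpha=(u_k,\tau_k)_{k\ge0}$ of Borel maps $u_k(t,\omega_k)\in U_{Y_k}$ and $\tau_k(\omega_k)\in[T_k,T]$. A strategy $\beta=(v_k,\sigma_k)_{k\geq 0}$ of the second player is defined likewise.
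\end{definition}

During stage $k$ the first player applies $u_k$ and stops at $\tau_k$ unless a jump comes first. The choice $\tau_k=T$ means not stopping. This is the usual description of nonanticipating controls and stopping times for a jump process.

\begin{definition}
A \emph{feedback strategy} of the first player is given by a Borel map $u(t,i)\in U_i$ and closed sets $D_i\subset[0,T]$ containing $T$. It prescribes $u_k=u(t,Y_k)$ and $\tau_k=\min(D_{Y_k}\cap[T_k,T])$.

A \emph{one-bit strategy} is given by two feedback strategies, numbered $0$ and $1$, and a Borel map $\kappa$ with values in $\{0,1\}$. At stage $k$ it follows the feedback strategy number $\iota_k$, where
\[
\iota_0=1,\qquad \iota_k=\kappa(\iota_{k-1},T_k,Y_{k-1},Y_k).
\]
The same terms are used for the second player.
\end{definition}

Fix $\alpha$, $\beta$ and a history $\omega_k$ ending at $(s,i)$. Suppressing $\omega_k$, put
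\[
\theta\triangleq\tau_k\wedge\sigma_k,\qquad
p(t)\triangleq\exp\Big(-\int_s^t q_i(r,u_k(r),v_k(r))\,dr\Big).
\]
The next jump $(T_{k+1},Y_{k+1})$ has the density $p(t)Q_{i,j}(t,u_k(t),v_k(t))$ on $(s,\theta)\times(\cS\setminus\{i\})$. With the remaining probability $p(\theta)$, the game ends at time $\theta$ with the final payment
\[
R\triangleq\begin{cases}
f(i),&\theta=T,\\
g^+(\theta,i),&\tau_k<\sigma_k,\\
g^-(\theta,i),&\sigma_k<\tau_k,\\
\frac12(g^++g^-)(\theta,i),&\tau_k=\sigma_k<T.
\end{cases}
\]
By the Ionescu-Tulcea theorem, these rules determine the law of the play. Its expectation is denoted by $\E^{\alpha,\beta}_{t_0,i_0}$, or simply by $\E$. Let $N\le\infty$ be the number of jumps. Let $\cF_k$ be generated by the play up to the $k$-th jump, which is the whole play if $N<k$.

The event $\{N=\infty\}$ is called \emph{explosion}. On it the game ends at time $\lim_k T_k$, with the final payment
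\begin{equation}\label{eq:b}
R\triangleq\lim_{k\to\infty}b(T_k,Y_k).
\end{equation}
The total payoff $G$ is $R$ plus the integral of $h(t,i,u,v)$ along the play until its end.

The game has a value $\Val(t_0,i_0)$ if $\inf_\alpha\sup_\beta\E G=\sup_\beta\inf_\alpha\E G$. Following~\cite{Av}, we also consider the results guaranteed by feedback strategies:
\[
\Val^+(t_0,i_0)\triangleq\inf_{\alpha\text{ feedback}}\ \sup_\beta\E^{\alpha,\beta}_{t_0,i_0}G,\qquad
\Val^-(t_0,i_0)\triangleq\sup_{\beta\text{ feedback}}\ \inf_\alpha\E^{\alpha,\beta}_{t_0,i_0}G.
\]
If the value exists, then $\Val^-\le\Val\le\Val^+$.

The model is symmetric. Exchanging the players replaces $(f,g^+,g^-,h,b)$ with $(-f,-g^-,-g^+,-h,-b)$, so it is enough to prove each assertion for one player.

\begin{remark}\label{rem:oneside}
To obtain the game with one-side stopping and bounded stopping payoff $g$, take $g^+=g$, $f=g(T,\cdot)$ and $g^-\equiv-C$, where $C>\sup|g|+\sup|b|+T\sup|h|$. Replacing every $\sigma_k$ with $T$ can then only increase the payoff, and it preserves the classes of feedback and one-bit strategies. Hence the second player may be assumed never to stop, and the value is strictly greater than $g^-$.
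\end{remark}

\section{Main result}\label{sect:main}

Our assumptions are the following.
\begin{enumerate}[label=(H\arabic*)]
\item\label{H1} The sets $U_i$ and $V_i$ are nonempty compact metric spaces. The functions $h(\cdot,i,\cdot,\cdot)$ and $Q_{i,j}$, including $Q_{i,i}$, are Borel in $t$ and continuous in $(u,v)$.
\item\label{H2} For each $i$, the function $\bar q_i(t)\triangleq\max_{u,v}q_i(t,u,v)$ satisfies $\Lambda_i\triangleq\int_0^T\bar q_i(t)\,dt<\infty$.
\item\label{H3} The functions $g^\pm(\cdot,i)$ are continuous, $g^-\le g^+$, and $g^-(T,i)\le f(i)\le g^+(T,i)$.
\item\label{H4} For all $t$, $i$ and every bounded vector $(x_j)_{j\in\cS}$, the $\min_u\max_v$ and the $\max_v\min_u$ of
$h(t,i,u,v)+\sum_jQ_{i,j}(t,u,v)x_j$ coincide.
\item\label{H5} The functions $g^\pm$ and $h$ are bounded, and $b\in\cB$. For all initial positions and strategies, the limit~\eqref{eq:b} exists almost surely on $\{N=\infty\}$.
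\end{enumerate}
Nothing is assumed about the dependence of $\Lambda_i$ on $i$. The Isaacs condition~\ref{H4} holds automatically for mixed controls, by the minimax theorem. The limit in~\ref{H5} exists, for instance, if $b$ is a constant or a continuous function of time alone.

For $\psi\in\cB$ and $y\in\mathbb R$, set
\begin{equation}\label{eq:H}
H_i^\psi(t,y)\triangleq\min_{u\in U_i}\max_{v\in V_i}\Big[h(t,i,u,v)+\sum_{j\ne i}Q_{i,j}(t,u,v)\big(\psi(t,j)-y\big)\Big].
\end{equation}
By Lemma~\ref{lm:jump} below, for each $i$ there is a unique continuous function $y$ on $[0,T]$ such that
\begin{enumerate}[label=(Z\arabic*)]
\item\label{Z1} $y(T)=f(i)$;
\item\label{Z2} $g^-(\cdot,i)\le y\le g^+(\cdot,i)$;
\item\label{Z3} $t\mapsto y(t)+\int_0^tH_i^\psi(r,y(r))\,dr$ is nonincreasing on every interval where $y<g^+(\cdot,i)$;
\item\label{Z4} the same function is nondecreasing on every interval where $y>g^-(\cdot,i)$.
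\end{enumerate}
We put $\Phi\psi(t,i)\triangleq y(t)$. This defines an operator $\Phi:\cB\to\cB$.

\begin{definition}\label{def:Z}
A function $\varphi\in\cB$ solves the \emph{Zachrisson equation with constraints} if $\varphi=\Phi\varphi$. It satisfies the \emph{conditions at infinity} if, for every $\chi\in\cB$,
\begin{enumerate}[label=(B\arabic*)]
\item\label{B1} $\chi\ge\Phi\chi$ and $\chi\ge\varphi\wedge b$ imply $\chi\ge\varphi$;
\item\label{B2} $\chi\le\Phi\chi$ and $\chi\le\varphi\vee b$ imply $\chi\le\varphi$.
\end{enumerate}
\end{definition}

Note that $H_i^\varphi(t,\varphi(t,i))$ is the usual Hamiltonian $\min_u\max_v[h+\sum_jQ_{i,j}\varphi(t,j)]$. For absolutely continuous $\varphi$, conditions~\ref{Z3} and~\ref{Z4} are therefore the differential inequalities of~\cite{Av}, understood almost everywhere.

The equation alone does not determine $\varphi$. Take the pure birth chain with $Q_{i,i+1}=2^i$, and let $h=f=0$ and $g^\pm=\pm1$. Then both zero and the probability of explosion before $T$ are solutions.

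\begin{theorem}\label{th:verification}
Assume \ref{H1}--\ref{H5}. Let $\varphi$ solve the Zachrisson equation with constraints and satisfy the conditions at infinity. For each $\varepsilon>0$ there are one-bit strategies $\alpha_\varepsilon$ and $\beta_\varepsilon$ such that
\[
\E_{t_0,i_0}^{\alpha_\varepsilon,\beta}G-\varepsilon\le\varphi(t_0,i_0)\le\E_{t_0,i_0}^{\alpha,\beta_\varepsilon}G+\varepsilon
\]
for all initial positions $(t_0,i_0)$ and all strategies $\alpha$, $\beta$.
\end{theorem}

\begin{theorem}\label{th:existence}
Under \ref{H1}--\ref{H5}, the Zachrisson equation with constraints has exactly one solution $\varphi\in\cB$ satisfying the conditions at infinity.
\end{theorem}

\begin{corollary}\label{cor:value}
Under \ref{H1}--\ref{H5}, the game has a value, and $\Val=\varphi$.
\end{corollary}

The next two theorems concern the need for memory.

\begin{theorem}\label{th:feedback}
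Assume \ref{H1}--\ref{H5}. Then $\Val^+=\Val^-=\varphi$ in each of the following cases.
\begin{enumerate}[label=(\alph*)]
\item Explosion has probability zero for every initial position and every pair of feedback strategies. In this case $\varphi$ is the only solution of $\varphi=\Phi\varphi$ in $\cB$, and each player has a feedback strategy that is optimal at all initial positions.
\item $b\ge\Phi b$. This holds, in particular, if $b\ge g^+$.
\item $b\le\Phi b$. This holds, in particular, if $b=0$ and $f,g^+,h\ge0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:example}
There is a game with one-side stopping that satisfies \ref{H1}--\ref{H5}, has time-independent data with $h=b=0$, and has a state $i_0$ such that
\[
\Val^-(0,i_0)\le-\tfrac16,\qquad \Val(0,i_0)=\Val^+(0,i_0)=0 .
\]
\end{theorem}

For unbounded payoffs we replace~\ref{H5} with the following assumption.
\begin{enumerate}[label=(H5$'$)]
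\item\label{H5w} We have $b=0$. There are $w:\cS\to[1,\infty)$ and $\gamma\ge0$ such that $g^\pm/w$ and $h/w$ are bounded, while $\sum_jQ_{i,j}(t,u,v)w_j$ is continuous in $(u,v)$ and does not exceed $\gamma w_i$.
\end{enumerate}

\begin{theorem}\label{th:unbounded}
Assume \ref{H1}--\ref{H4} and \ref{H5w}. Then $G$ is integrable under all strategies. Theorems~\ref{th:verification} and~\ref{th:existence} and Corollary~\ref{cor:value} remain true if $\cB$ is replaced with the set of Borel functions $\psi$ such that $\psi/w$ is bounded, and the error $\varepsilon$ is replaced with $\varepsilon w_{i_0}$.

Suppose in addition that $q_iw_i\le w'_i$ and $\sum_jQ_{i,j}w'_j\le\gamma'w'_i$ for some $w':\cS\to[1,\infty)$ and $\gamma'\ge0$. Then $\varphi$ is the only solution of $\varphi=\Phi\varphi$ in this set, and both players have optimal feedback strategies.
\end{theorem}

The assumptions of the last assertion follow from those of~\cite{GZ}. In Sections~\ref{sect:jump}--\ref{sect:feedback} we assume \ref{H1}--\ref{H5}.

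\section{The game up to the first jump}\label{sect:jump}

Let $\psi\in\cB$. Consider the game that starts at $(s,i)$ and is cut off at the first jump, with the payment $\psi(T_1,Y_1)$. In the notation of Section~\ref{sect:prelim}, its expected payoff is
\[
J_\psi(s,i;\alpha,\beta)=\int_s^\theta p(t)\Big[h+\sum_{j\ne i}Q_{i,j}\psi(t,j)\Big]dt+p(\theta)R,
\]
where $h$ and $Q_{i,j}$ are evaluated at the controls of stage $0$.

\begin{lemma}\label{lm:jump}
For $\psi\in\cB$ and $i\in\cS$, problem \ref{Z1}--\ref{Z4} has a unique continuous solution. The operator $\Phi$ has the following properties.
\begin{enumerate}[label=(\roman*)]
\item There are feedback strategies $\hat\alpha_\psi$ and $\hat\beta_\psi$ such that, for all $s,i,\alpha,\beta$,
\[
J_\psi(s,i;\hat\alpha_\psi,\beta)\le\Phi\psi(s,i)\le J_\psi(s,i;\alpha,\hat\beta_\psi).
\]
\item If $|g^\pm|,|h|,|\psi|\le M$, then $|\Phi\psi|\le M$ and, for $s<t$,
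\begin{equation}\label{eq:modulus}
|\Phi\psi(s,i)-\Phi\psi(t,i)|\le\rho_i(s,t),
\end{equation}
where $\rho_i(s,t)\triangleq M\int_s^t(1+2\bar q_i(r))\,dr+\osc_{[s,t]}g^+(\cdot,i)+\osc_{[s,t]}g^-(\cdot,i)$.
\item The operator $\Phi$ is monotone. If a uniformly bounded sequence $\psi_m\in\cB$ converges pointwise to $\psi$, then $\Phi\psi_m(\cdot,i)\to\Phi\psi(\cdot,i)$ uniformly for each $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
By~\ref{H1} and Dini's theorem, for fixed $t$ and $i$ the series $\sum_{j\neq i}Q_{i,j}(t,u,v)$ converges uniformly in $(u,v)$. Hence the bracket in~\eqref{eq:H} is continuous in $(u,v)$. The function $H\triangleq H_i^\psi$ is Borel in $t$ and Lipschitz in $y$ with constant $\bar q_i(t)$. With $M$ as in (ii), we have $|H(t,y)|\le M(1+2\bar q_i(t))$ for $|y|\le M$. We omit the argument $i$ of $g^\pm$.

\emph{Existence.} We use a scalar variant of the time-stepping scheme of~\cite{Av}. Let $t_k=kT/n$ and $y_n(T)=f(i)$. Going backwards, let $y_n(t_k)$ be the projection of
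\[
y_n(t_{k+1})+\int_{t_k}^{t_{k+1}}H(r,y_n(t_{k+1}))\,dr
\]
onto $[g^-(t_k),g^+(t_k)]$. Interpolate linearly between the nodes.

Let $s<t$ be nodes. Let $s'$ be the first node in $[s,t)$ at which the projection raises the value, and put $s'=t$ if there is none. Then
\[
y_n(s)\le y_n(s')+M\int_s^{s'}(1+2\bar q_i(r))\,dr.
\]
If $s'<t$, then $y_n(s')=g^-(s')\le y_n(t)+\osc_{[s,t]}g^-$. Thus $y_n(s)-y_n(t)\le\rho_i(s,t)$. The same argument with $g^+$ gives $y_n(t)-y_n(s)\le\rho_i(s,t)$. The functions $y_n$ are therefore equicontinuous. A subsequence converges uniformly to a function $y$ satisfying \ref{Z1}, \ref{Z2} and the bounds in (ii).

Suppose that $y<g^+$ on $[s,t]$. For large $n$ in the subsequence, the projection lowers the value at no node of $[s,t]$. Summing over these nodes and passing to the limit, we get $y(s)\ge y(t)+\int_s^tH(r,y(r))\,dr$. This proves~\ref{Z3}, and \ref{Z4} is symmetric.

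\emph{Uniqueness and (i).} Let $y$ be any continuous solution. The measurable maximum theorem \cite[Theorem~18.19]{AB} gives a Borel function $\hat u(\cdot,i)$ that attains the outer minimum in $H(t,y(t))$. Let $\hat\alpha_\psi$ use this control and the stopping set $D_i=\{t:y(t)=g^+(t)\}\cup\{T\}$.

Play $\hat\alpha_\psi$ against any $\beta$. Then $y<g^+$ on $[s,\theta)$. By~\ref{Z3} and continuity, $y$ has bounded variation on $[s,\theta]$, and there
\[
d(py)=p\,dy-p\,q_i\,y\,dt\le-p\,\big(H(t,y)+q_iy\big)\,dt\le-p\Big[h+\sum_{j\ne i}Q_{i,j}\psi(t,j)\Big]dt
\]
in the sense of measures. Moreover, $y(\theta)\ge R$. Indeed, $y(T)=f(i)$; if the first player stops at $\theta<T$, then $y(\theta)=g^+(\theta)$; and $y(\theta)\geq g^-(\theta)$ in all cases. Integration gives $y(s)\ge J_\psi(s,i;\hat\alpha_\psi,\beta)$.

By~\ref{H4}, the symmetric argument produces $\hat\beta_\psi$. Consequently,
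\begin{equation}\label{eq:onejump}
y(s)=\inf_\alpha\sup_\beta J_\psi(s,i;\alpha,\beta),
\end{equation}
which proves uniqueness.

\emph{Property (iii).} Monotonicity follows from~\eqref{eq:onejump}, and so does the bound
\[
|\Phi\psi_m(s,i)-\Phi\psi(s,i)|\le\int_0^T\max_{u,v}\sum_{j\ne i}Q_{i,j}(t,u,v)\,|\psi_m(t,j)-\psi(t,j)|\,dt .
\]
The integrand is dominated by a multiple of $\bar q_i$. It tends to zero for each $t$, by the uniform convergence of the series noted above.
\end{proof}

\section{Suboptimal strategies}\label{sect:verification}

Even if the chain explodes, the finite horizon limits the number of visits to each state.

\begin{lemma}\label{lm:visits}
Under any strategies, the expected number of stages spent in state $i$ is at most $1+\Lambda_i$. In particular, almost surely on $\{N=\infty\}$, the sequence $Y_k$ visits each finite set only finitely often.
\end{lemma}

\begin{proof}
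Given $\cF_k$, a stage in state $i$ ends with a jump with probability $\int_s^\theta p(t)q_i\,dt$. This equals the conditional expectation of the integral of $q_i$ over the time interval occupied by the stage. These intervals are disjoint and $q_i\le\bar q_i$. So the expected number of jumps out of $i$ is at most $\Lambda_i$. At most one stage ends without a jump.
\end{proof}

The next lemma replaces Dynkin's formula. It lets a player change the reference function at every jump.

\begin{lemma}\label{lm:verif}
Let $\{\chi_n\}$ be a uniformly bounded countable family in $\cB$, and let $\eta_i\ge0$ satisfy $\delta\triangleq\sum_i\eta_i(1+\Lambda_i)<\infty$. Suppose that at stage $k$ the second player follows $\hat\beta_{\psi_k}$, where $\psi_k=\chi_{n_k}$ and $n_k$ is a Borel function of $\omega_k$. Fix an initial position and a strategy of the first player. Assume that, almost surely,
\begin{enumerate}[label=(\roman*)]
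\item $\Phi\psi_k(T_k,Y_k)\ge\psi_{k-1}(T_k,Y_k)-\eta_{Y_k}$ on $\{N\ge k\}$, for every $k\ge1$;
\item on $\{N=\infty\}$, we have $\psi_{k-1}(T_k,Y_k)\le b(T_k,Y_k)$ for infinitely many $k$.
\end{enumerate}
Then $\E G\ge\Phi\psi_0(t_0,i_0)-\delta$.
\end{lemma}

\begin{proof}
Let $I_k$ be the running cost accumulated by time $T_k$. Put $\Theta_0\triangleq\Phi\psi_0(t_0,i_0)$ and, for $k\ge1$,
\[
\Theta_k\triangleq\begin{cases}I_k+\psi_{k-1}(T_k,Y_k),&N\ge k,\\ G,&N<k.\end{cases}
\]
This process is bounded and adapted. On $\{N<k\}$ we have $\Theta_{k+1}=\Theta_k$. On $\{N\ge k\}$, Lemma~\ref{lm:jump}(i) and assumption (i) give
\[
\E[\Theta_{k+1}\mid\cF_k]\ge I_k+\Phi\psi_k(T_k,Y_k)\ge\Theta_k-\eta_{Y_k}.
\]
Hence $\Theta_k+\sum_{m<k}\eta_{Y_m}\mathbf 1_{\{N\ge m\}}$ is a submartingale. By Lemma~\ref{lm:visits}, the sum increases to a random variable with expectation at most $\delta$. The martingale convergence theorem shows that $\Theta_k$ converges almost surely to some $\Theta_\infty$. By bounded convergence, $\E\Theta_\infty\ge\Theta_0-\delta$.

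On $\{N<\infty\}$ we have $\Theta_\infty=G$. On $\{N=\infty\}$, passing to the limit along the indices in (ii) gives $\Theta_\infty\le G$.
\end{proof}

\begin{lemma}\label{lm:fb}
Let $\psi\in\cB$ satisfy $\psi\le\Phi\psi$, and let $\psi(\cdot,i)\le b(\cdot,i)$ for all but finitely many $i$. Then $\E_{t_0,i_0}^{\alpha,\hat\beta_\psi}G\ge\Phi\psi(t_0,i_0)$ for all $t_0,i_0,\alpha$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lm:verif} with $\psi_k=\psi$ and $\eta=0$. Its assumption (ii) follows from Lemma~\ref{lm:visits}.
\end{proof}

We now use~\ref{B1} to approximate $\varphi$ by functions that exceed $b$ in only finitely many states. Fix finite sets $\cS_1\subset\cS_2\subset\cdots$ with union $\cS$.

\begin{lemma}\label{lm:approx}
Let $\varphi=\Phi\varphi$ satisfy~\ref{B1}. There are functions $\xi_m\in\cB$, $m\geq1$, such that
\begin{equation}\label{eq:xi}
\varphi\wedge b\le\xi_m\le\varphi,\qquad \xi_m\le(\varphi\wedge b)\vee\Phi\xi_m,\qquad \xi_m=\varphi\wedge b\ \text{ outside }\cS_m,
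\end{equation}
and $\Phi\xi_m(\cdot,i)\to\varphi(\cdot,i)$ uniformly for each $i$.
\end{lemma}

\begin{proof}
Put $\xi_0\triangleq\varphi\wedge b$. Let $\xi_m$ be $(\varphi\wedge b)\vee\Phi\xi_{m-1}$ at the states of $\cS_m$, and $\varphi\wedge b$ at the other states. Since $\Phi$ is monotone, induction gives $\xi_{m-1}\le\xi_m\le\varphi$. This yields~\eqref{eq:xi}.

By Lemma~\ref{lm:jump}(iii), the limit $\xi\le\varphi$ of this sequence satisfies $\xi=(\varphi\wedge b)\vee\Phi\xi$. Condition~\ref{B1} gives $\xi=\varphi$. Another application of Lemma~\ref{lm:jump}(iii) completes the proof.
\end{proof}

\begin{proposition}\label{prop:onebit}
Let $\varphi=\Phi\varphi$ satisfy~\ref{B1}. For each $\varepsilon>0$ there is a one-bit strategy $\beta_\varepsilon$ such that $\E^{\alpha,\beta_\varepsilon}_{t_0,i_0}G\ge\varphi(t_0,i_0)-\varepsilon$ for all $t_0,i_0,\alpha$.
\end{proposition}

\begin{proof}
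Choose $\eta_i>0$ with $\sum_i\eta_i(1+\Lambda_i)\le\varepsilon/2$. By Lemma~\ref{lm:approx}, we can choose $m_1<m_2<\cdots$ successively so that $F_n\triangleq\cS_{m_n}$ and $\chi_n\triangleq\xi_{m_n}$ satisfy
\begin{equation}\label{eq:close}
\Phi\chi_{n+1}(t,i)\ge\varphi(t,i)-\eta_i,\qquad t\in[0,T],\ i\in F_n .
\end{equation}
Let $\nu(i)\triangleq\min\{n:i\in F_n\}$. Define $n_0\triangleq\nu(i_0)+1$ and
\begin{equation}\label{eq:update}
n_k\triangleq\begin{cases}
n_{k-1},&\text{if }\nu(Y_k)=n_{k-1}\text{ and }\chi_{n_{k-1}}(T_k,Y_k)>b(T_k,Y_k),\\
\nu(Y_k)+1,&\text{otherwise.}
\end{cases}
\end{equation}
At stage $k$ the strategy $\beta_\varepsilon$ follows $\hat\beta_{\psi_k}$, where $\psi_k=\chi_{n_k}$.

This is a one-bit strategy. Indeed, $\iota_k\triangleq n_k-\nu(Y_k)$ belongs to $\{0,1\}$, and $\iota_0=1$. By~\eqref{eq:update}, $\iota_k$ is a Borel function of $(\iota_{k-1},T_k,Y_{k-1},Y_k)$. The feedback strategy number $\iota$ acts in state $i$ as $\hat\beta_{\chi_{\nu(i)+\iota}}$ does.

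We check the assumptions of Lemma~\ref{lm:verif}, evaluating all functions at $(T_k,Y_k)$. In the first case of~\eqref{eq:update} we have $\psi_k=\psi_{k-1}>b$. The middle relation in~\eqref{eq:xi} then gives $\psi_{k-1}\le\Phi\psi_k$. In the second case, \eqref{eq:close} gives
\[
\Phi\psi_k\ge\varphi-\eta_{Y_k}\ge\psi_{k-1}-\eta_{Y_k}.
\]
So assumption (i) holds.

By Lemma~\ref{lm:visits}, $n_k\ge\nu(Y_k)\to\infty$ almost surely on $\{N=\infty\}$. Hence $n_k>n_{k-1}$ infinitely often. For such $k$ the second case of~\eqref{eq:update} applies, and $\nu(Y_k)\ge n_{k-1}$. If $\nu(Y_k)>n_{k-1}$, then $Y_k\notin F_{n_{k-1}}$, so $\psi_{k-1}=\varphi\wedge b\le b$. If $\nu(Y_k)=n_{k-1}$, then $\psi_{k-1}\le b$ because the first case does not apply. So assumption (ii) holds.

Lemma~\ref{lm:verif} and~\eqref{eq:close} now give $\E G\ge\varphi(t_0,i_0)-\eta_{i_0}-\varepsilon/2\ge\varphi(t_0,i_0)-\varepsilon$.
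\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:verification}]
Proposition~\ref{prop:onebit} provides $\beta_\varepsilon$. Exchanging the players turns~\ref{B2} into~\ref{B1}, so the same proposition provides $\alpha_\varepsilon$.
\end{proof}

\section{Existence of a solution satisfying the conditions at infinity}\label{sect:existence}

Fix a bound $M$ for $|g^\pm|$, $|h|$ and $|b|$. Let $\mathcal L$ be the set of functions $\psi$ such that $|\psi|\le M$ and $|\psi(s,i)-\psi(t,i)|\le\rho_i(s,t)$ for all $i$ and $s<t$. Its elements are continuous in time. It contains the constants $\pm M$ and is closed under pointwise suprema and infima of nonempty families. Thus $\mathcal L\subset\cB$ is a complete lattice.

\begin{lemma}\label{lm:A}
For $\psi\in\mathcal L$, the set of $\chi\in\cB$ with $\chi\ge\Phi\chi$ and $\chi\ge\psi\wedge b$ has a least element $A\psi$. The map $A$ is monotone, $|A\psi|\le M$, and
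\begin{equation}\label{eq:A}
A\psi=(\psi\wedge b)\vee\Phi A\psi .
\end{equation}
\end{lemma}

\begin{proof}
Put $a_0=\psi\wedge b$ and $a_{m+1}=(\psi\wedge b)\vee\Phi a_m$. By induction, these functions are bounded by $M$ in absolute value, increase with $m$ and with $\psi$, and lie below every $\chi$ in the given set. Their limit $A\psi$ satisfies~\eqref{eq:A} by Lemma~\ref{lm:jump}(iii), so it belongs to the set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:existence}]
By Lemmas~\ref{lm:jump} and~\ref{lm:A}, $\Phi A$ is a monotone map of $\mathcal L$ into itself. Tarski's theorem~\cite{Tarski} states that
\begin{equation}\label{eq:tarski}
\varphi\triangleq\sup\{\psi\in\mathcal L:\psi\le\Phi A\psi\}
\end{equation}
is a fixed point of this map. By~\eqref{eq:A}, $A\varphi=(\varphi\wedge b)\vee\varphi=\varphi$. This gives~\ref{B1}, and also $\Phi\varphi=\Phi A\varphi=\varphi$.

To prove~\ref{B2}, let $\chi\le\Phi\chi$ and $\chi\le\varphi\vee b$. Both inequalities persist when $\chi$ is replaced with $\chi\vee\varphi$. So we may assume that $\varphi\le\chi\le\varphi\vee b$. Then $|\chi|\le M$, and $\psi\triangleq\Phi\chi$ belongs to $\mathcal L$. Since $\psi\ge\chi\ge\varphi$,
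\[
A\psi\ge A\varphi\vee(\psi\wedge b)\ge\varphi\vee(\chi\wedge b)=(\varphi\vee\chi)\wedge(\varphi\vee b)=\chi .
\]
Therefore $\Phi A\psi\ge\Phi\chi=\psi$. By~\eqref{eq:tarski}, $\chi\le\psi\le\varphi$.

Finally, by Theorem~\ref{th:verification}, every solution satisfying \ref{B1} and \ref{B2} is the value of the game. This proves uniqueness and Corollary~\ref{cor:value}.
\end{proof}

\section{Feedback strategies}\label{sect:feedback}

\begin{proof}[Proof of Theorem~\ref{th:feedback}]
(a) Let $\varphi_1,\varphi_2\in\cB$ be fixed points of $\Phi$. The pair $(\hat\alpha_{\varphi_1},\hat\beta_{\varphi_2})$ does not lead to explosion. For this pair, Lemma~\ref{lm:verif} with $\eta=0$ and its symmetric version give $\varphi_2\le\E G\le\varphi_1$. Exchanging the indices, we obtain $\varphi_1=\varphi_2$.

Next we exclude explosion under strategies with memory. Consider the auxiliary game in which the second player chooses both $u$ and $v$, the first player can only stop, and $h=f=0$, $g^\pm=\pm1$, $b=1$. It satisfies \ref{H1}--\ref{H5} and the hypothesis of (a). Zero solves its Zachrisson equation. By the uniqueness just proved, its value is zero.

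Take any controls $(u_k,v_k)_{k\geq 0}$, and let $\pi$ be the probability of explosion under them when nobody stops. By using these controls and never stopping, the second player secures at least $\pi$ in the auxiliary game, since a stop by the first player costs $1$. Thus $\pi=0$. Stopping only truncates the play, so no pair of strategies leads to explosion in the original game. Lemma~\ref{lm:verif} and its symmetric version now show that $\hat\beta_\varphi$ and $\hat\alpha_\varphi$ are optimal.

(c) Lemma~\ref{lm:fb} with $\psi=b$ gives $\varphi\ge\Phi b\ge b$. The symmetric version of that lemma, with $\psi=\varphi$, then gives $\Val^+\le\varphi$.

Since $\varphi\wedge b=b$, the functions of Lemma~\ref{lm:approx} satisfy $\Phi\xi_m\ge\Phi b\ge b$. By~\eqref{eq:xi}, $\xi_m\le\Phi\xi_m$, and $\xi_m=b$ outside $\cS_m$. Lemma~\ref{lm:fb} gives $\Val^-\ge\Phi\xi_m$, and $\Phi\xi_m\to\varphi$.

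If $f,g^+,h\ge0$, then $J_0\ge0$ whenever the second player does not stop. Hence $\Phi0\ge0$.

(b) This case is symmetric to (c). If $b\ge g^+$, then $b\geq\Phi b$ by~\ref{Z2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:example}]
Let $T=2$ and $h=b=0$. The states are $r_n$ for $n\ge1$, $c_n$ for $n\ge0$, and two more states $z$ and $d$. The states $c_0$, $z$ and $d$ are absorbing. The payoff $g^+=f$ equals $1$ at every $c_n$, equals $0$ at $z$ and at every $r_n$, and equals $-1/2$ at $d$. We put $g^-=-2$ and, by Remark~\ref{rem:oneside}, assume that the second player never stops. The initial state is $i_0=r_1$.

In state $r_n$ only the first player acts, and there are three controls:
\begin{itemize}
\item \emph{wait}: all rates are zero;
\item \emph{advance}: the chain jumps to $r_{n+1}$ at rate $4^n$;
\item \emph{enter}: the chain jumps to each of $c_n$ and $d$ at rate $4^n/2$.
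\end{itemize}
In state $c_n$, $n\ge1$, the controls are $u,v\in[0,1]$, and the total rate is $2^n$. The jump leads to
\[
c_0,\quad z,\quad c_{n+1},\quad c_{n-1}
\]
with the respective probabilities
\[
uv,\quad(1-u)v,\quad u(1-v),\quad(1-u)(1-v).
\]
These rates are affine in each control, so~\ref{H4} holds. The other assumptions are clear.

\emph{Step 1: the value is zero.} Stopping at once gives $\Val^+(0,r_1)\le0$.

For the lower bound, consider the game on the closed set of states $\{z,c_0,c_1,\dots\}$. Fix $L\geq 1$. Put $\psi(z)=0$, $\psi(c_0)=1$, and $\psi(c_n)=k/(2k+2)$ for $n\ge1$, where $k=\max\{L-n,0\}$. For $1\le n<L$, the control $v=(k+1)^{-2}$ of Blackwell and Ferguson~\cite{BF} satisfies
\[
v+(1-v)\frac{k-1}{2k}=(1-v)\frac{k+1}{2k+4}=\frac{k}{2k+2}.
\]
Under this control, the mean of $\psi$ after a jump from $c_n$ is at least $\psi(c_n)$ for every $u$. If there is no jump, the payment is $1$. Hence $\psi\le\Phi\psi$ at these states, and at the other states this inequality is clear. Lemma~\ref{lm:fb}, with $L\to\infty$, gives $\Val(t,c_n)\ge1/2$ for all $t$ and $n$.

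By Theorem~\ref{th:verification}, the second player can therefore secure $1/2-\varepsilon$ from the moment the play first reaches some $c_n$. A jump under the control \emph{enter} leads to $c_n$ and to $d$ with equal probabilities. A play that stays among the states $r_n$ pays $0$. Thus $\Val(0,r_1)\ge0$.

\emph{Step 2: every feedback strategy is poor at some distant position.} Fix a feedback strategy $v$ of the second player. Write $v_n(t)=v(t,c_n)$, and put $v_n(t)=0$ for $t>2$. Substituting $v$ into the rates gives a game that satisfies \ref{H1}--\ref{H5}. Its value $W$ is the infimum of $\E G$ over the first player's strategies against $v$. By Corollary~\ref{cor:value}, $W$ solves the corresponding Zachrisson equation. Put
\[
W_n(t)\triangleq W(t,c_n)\in[0,1],\qquad a_n\triangleq\int_1^2W_n(t)\,dt .
\]
We claim that for all $\delta>0$ and $n_*\geq1$ there are $n\ge n_*$ and $s\in[1,2]$ with $W_n(s)<\delta$.

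Suppose not. Since $W>g^-$, condition~\ref{Z4} applies on all of $[1,2]$. We bound the Hamiltonian from above by taking $u=0$ and obtain
\[
0\le W_n(2)-W_n(1)+2^n\int_1^2\big[(1-v_n)W_{n-1}-W_n\big]dt .
\]
For $n>n_*$ this implies $\delta\int_1^2v_n\,dt\le a_{n-1}-a_n+2^{-n}$. Summation gives
\begin{equation}\label{eq:summable}
\sum_n\int_1^2v_n(t)\,dt<\infty .
\end{equation}

Now let the first player start at $(t,c_n)$, use $u=1$ and never stop. The payoff is zero unless the chain jumps to $c_0$ or the horizon is reached before explosion. Let $E_k$ be independent exponential variables with rates $2^k$. Then
\[
W_n(t)\le\sum_{k\ge n}\E\,v_k(t+E_n+\dots+E_k)+\mathbb P\Big(\sum_{k\ge n}E_k\ge2-t\Big).
\]
Integrating over $t\in[1,2]$, we get
\[
a_n\le\sum_{k\ge n}\Big(\int_1^2v_k(t)\,dt+2^{-k}\Big).
\]
By~\eqref{eq:summable}, the right-hand side tends to zero. This contradicts $a_n\ge\delta$ and proves the claim.

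\emph{Step 3: the first player steers to this position.} Take $n$ and $s$ from the claim. By~\eqref{eq:modulus} with $M=2$, the function $W_n$ is Lipschitz with constant $5\cdot2^n$. Since $W_n(2)=1$, this remains true if we put $W_n(t)=1$ for $t>2$.

Starting at $(0,r_1)$, the first player advances to $r_n$, and stops at time $1$ with payoff $0$ if $r_n$ has not been reached. By Markov's inequality, this failure has probability at most $\sum_{k\geq1}4^{-k}=1/3$. Otherwise the player waits in $r_n$ until time $s$ and then enters. From $c_n$ on, the player uses a $\delta$-optimal strategy against $v$, given by Theorem~\ref{th:verification}.

Let $E$ be exponential with rate $4^n$. Given that $r_n$ is reached in time, the expected payoff is at most
\[
\tfrac12\big(\E W_n(s+E)+\delta\big)-\tfrac14\le\delta+5\cdot2^{-n-1}-\tfrac14 .
\]
This bound also covers the event $s+E\ge2$, on which the actual payoff is $0$. Letting $\delta\to0$ and $n_*\to\infty$, we obtain $W(0,r_1)\le-\frac23\cdot\frac14=-\frac16$. Since $v$ was arbitrary, $\Val^-(0,r_1)\le-1/6$.
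\end{proof}

\section{Unbounded payoffs}\label{sect:unbounded}

A change of measure makes the payoffs bounded. The transformed chain may explode even when the original one does not, but the preceding results allow this.

\begin{proof}[Proof of Theorem~\ref{th:unbounded}]
By~\ref{H5w} and Dini's theorem, the series $\sum_{j\ne i}Q_{i,j}w_j$ converges uniformly in $(u,v)$. Its sum is at most $(\gamma+\bar q_i(t))w_i$. By truncation, \ref{H4} extends to vectors $x$ with $x/w$ bounded. The existence and saddle-point arguments in Lemma~\ref{lm:jump} concern one fixed state and need only an integrable bound on the Hamiltonian there. So $\Phi\psi$ is well defined, and~\eqref{eq:onejump} holds, whenever $\psi/w$ is bounded and Borel.

Add an absorbing state $\partial$ at which all payoffs vanish. For distinct $i,j\in\cS$, put
\[
\tilde Q_{i,j}\triangleq Q_{i,j}\frac{w_j}{w_i},\qquad
\tilde Q_{i,\partial}\triangleq\gamma-\frac1{w_i}\sum_{l\in\cS}Q_{i,l}w_l\ge0 .
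\]
The new total rate is $\tilde q_i=q_i+\gamma$. For a function $\psi$, write $\tilde\psi(t,i)\triangleq e^{\gamma t}\psi(t,i)/w_i$ and $\tilde\psi(t,\partial)\triangleq0$. Transform $g^\pm$, $h$ and $f$ in the same way, with $t=T$ for $f$, and keep $b=0$. If $x_\partial=0$, then
\[
\tilde h+\sum_j\tilde Q_{i,j}x_j=\frac{e^{\gamma t}}{w_i}\Big[h+\sum_{j\in\cS}Q_{i,j}e^{-\gamma t}w_jx_j\Big]-\gamma x_i .
\]
Adding a constant to $x$ does not change the left-hand side, so the new game satisfies~\ref{H4}. It clearly satisfies \ref{H1}--\ref{H3} and~\ref{H5}.

Decisions at $\partial$ are irrelevant, so we identify the strategies of the two games. Consider a history that makes $k$ jumps within $\cS$ and then stays in $Y_k$ until time $t$. The ratio of its new density to its old density is
\begin{equation}\label{eq:density}
e^{-\gamma(t-t_0)}\,w_{Y_k}/w_{i_0}.
\end{equation}
Apply this formula to the running and final payments of stage $k$, first in absolute value and then with their signs, and sum over $k$. Nothing is paid at explosion or at $\partial$. Hence $G$ is integrable and
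\begin{equation}\label{eq:transfer}
\E^{\alpha,\beta}_{t_0,i_0}G=e^{-\gamma t_0}w_{i_0}\,\tilde\E^{\alpha,\beta}_{t_0,i_0}\tilde G .
\end{equation}

The same computation for one stage, together with~\eqref{eq:onejump}, gives $\tilde\Phi\tilde\psi=\widetilde{\Phi\psi}$. Every function in the range of $\tilde\Phi$ vanishes at $\partial$. Thus the solutions of the two Zachrisson equations correspond to each other.

The conditions at infinity correspond as well. In the new game, a function $\chi$ that satisfies the hypotheses of~\ref{B1} is nonnegative at $\partial$, and replacing its values there with zero preserves these hypotheses. The case of~\ref{B2} is symmetric. The first part of the theorem now follows from~\eqref{eq:transfer} and Theorems~\ref{th:verification} and~\ref{th:existence}.

For the second part, apply~\eqref{eq:density} with $(w',\gamma')$ in place of $(w,\gamma)$; this formula needs no continuity. Since a probability is at most one, the expectation of $w'$ at the current state, on the event that the game is still running at time $t$, is at most $e^{\gamma'T}w'_{i_0}$. Now return to the game transformed by $w$. As in Lemma~\ref{lm:visits}, its expected number of jumps equals the expected integral of $\tilde q$ along the play. By~\eqref{eq:density} and the inequality $q_iw_i\le w'_i$, this is at most
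\[
\gamma T+Te^{\gamma'T}w'_{i_0}/w_{i_0}<\infty .
\]
So the transformed chain does not explode, and Theorem~\ref{th:feedback}(a) applies to it.
\end{proof}

\end{document}
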